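# A SHORT PROOF THAT BELIEF-BASED LEARNING STABILIZES IN FIRST-PRICE AUCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a repeated first-price auction with integer bids and fixed integer types. Suppose that each player uses either a learning scheme with bounded recall or a generalized fictitious play learning scheme, and keeps his bid as long as it is a best response. Hon-Snir, Monderer and Sela proved, under an additional rule against overbidding, that play is eventually constant at an equilibrium of the one-shot auction. We give a short proof that needs no induction on bids and no case analysis of the types. It does not use the rule against overbidding, whose removal they left as a conjecture.

*Journal of Economic Literature* Classification Numbers: C72, C73, D44, D83.

**Contents.**

1. Introduction
2. The Repeated Auction
3. Belief-Based Learning Schemes
4. Learning in Auctions: Main Theorem
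5. Additional Remarks
6. Proof of the Main Theorem
7. References

## 1. Introduction.

This note concerns a discrete first-price auction that is repeated among myopic bidders whose types do not change. Each bidder best responds either to a belief supported on the last few stages (bounded recall) or to a weighted empirical distribution of the whole past (generalized fictitious play). Hon-Snir, Monderer and Sela [5, Theorem A] showed that the bids eventually stop changing and form an equilibrium of the one-shot auction. They assumed two tie-breaking rules: a player keeps a bid that is still a best response ($TB1$), and a player whose type exceeds 1 bids below his type ($TB2$).

The proof in [5] treats the two kinds of schemes separately. For each kind it eliminates low bids by induction, and then goes through cases determined by the number of highest types and the gaps between the top types. We know of no other proof of the theorem. Later work on other learning rules uses similar elimination arguments and reaches different conclusions.¹

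Our proof differs in three respects. a) Both kinds of schemes are handled by one lemma, so that populations containing both need no further argument. b) The induction and the cases are replaced by a single extremal choice, the lowest bid made infinitely often *by a player who changes his bid infinitely often*. c) The rule $TB2$ is not used. This confirms, for the main theorem of [5], a conjecture made in Section 7 of that paper.

The idea is as follows. Suppose that at least two players keep changing their bids, and let $k$ be the lowest bid to which one of them keeps returning. In the long run, $k$ can at best tie. A player comes down to $k$ only if tying at $k$ is strictly better than winning with his previous, higher bid. But then winning with $k+1$ is better still. Hence at most one player keeps changing his bid. That player eventually faces constant opponents, so he stops too.

Several ingredients are borrowed. The comparison of $k$ with $k+1$ appears in [5, Claim 2], and the observation that bids made finitely often carry bounded weight appears in [5, Claim 4]. Monderer and Sela [9] showed that under fictitious play with $TB1$, every switch is a better reply to the last profile. Testing for domination against the actions that persist in the long run goes back to Milgrom and Roberts [8]; see Marx [7] for weak domination. Feldman, Lucier and Nisan [3, Lemma 2] study correlated equilibria by looking at the lowest winning price.² What we add is to minimize only over the players who keep switching, and to use the switch itself to dispose of the boundary cases. No result from these papers is assumed.

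Sections 2 and 3 describe the model and prove the lemma. The theorem is stated in Section 4, discussed in Section 5, and proved in Section 6.

¹ Deng, Hu, Lin and Zheng [2] prove time-average convergence of mean-based algorithms when at least two bidders share the highest value, and show that it can fail otherwise. Kolumbus and Nisan [6] describe the limit for two mean-based no-regret bidders, assuming that it exists. Ahunbay, Zheng and Lin [1] bound time-average revenue and welfare under gradient ascent. None of these results gives the theorem of [5].

² Heymann [4, Lemma 6] considers the lowest bid that is optimal at arbitrarily large times, in a Bayesian model of continuous-time fictitious play in which ties pay zero.

## 2. The Repeated Auction.

We use the model of [5]. The set of players is $N=\{1,\dots,n\}$, $n\ge 2$. Types and bids belong to $Z_+=\{1,2,\dots\}$. If Player $i$, of type $v^i$, bids $b$ and the vector of his opponents' bids is $y$, his utility is

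$$u^i(b,y)=(v^i-b)\,\sigma(b,y).$$

Here $\sigma(b,y)$ is his share of the object. It is $1$ if $b>\max y$, it is $0$ if $b<\max y$, and it is $1/(r+1)$ if $b=\max y$ and exactly $r$ opponents bid $b$. Thus $\sigma$ is non-decreasing in $b$, and it is at most $1/2$ in a tie.

This one-shot game is denoted by $A(v^1,\dots,v^n)$, and its infinite repetition with the same types by $RA(v^1,\dots,v^n)$. The profile of bids at stage $t$ is $x_t=(x_t^i,x_t^{-i})$. Player $i$ *switches* at stage $t$ if $x_t^i\ne x_{t-1}^i$.

## 3. Belief-Based Learning Schemes.

Player $i$ bids arbitrarily in the first $e^i\ge1$ stages. At each stage $t>e^i$ he forms a belief $p_t^i$, which is a probability distribution on his opponents' bid vectors, and $x_t^i$ is a best response to $p_t^i$. Two kinds of schemes are considered.

A scheme has *bounded recall* if, for some $1\le m^i\le e^i$, the belief and the bid depend only on the last $m^i$ profiles, and the support of $p_t^i$ is $\{x^{-i}_{t-m^i},\dots,x^{-i}_{t-1}\}$.

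A scheme is a *generalized fictitious play (GFP)* scheme if there are weights $0<w_1\le w_2\le\cdots$, which may depend on $i$, such that $p_t^i(y)$ is proportional to the sum of $w_s$ over the stages $s<t$ with $x_s^{-i}=y$.

We assume the following tie-breaking rule.

**TB1:** If $t>e^i$ and $x^i_{t-1}$ is a best response to $p^i_t$, then $x^i_t=x^i_{t-1}$.

Thus, when Player $i$ switches at a stage $t>e^i$, his new bid is strictly better than his old one under $p_t^i$.

Say that a bid $c$ *dominates* a bid $b$ *on* a set $Y$ if $u^i(c,y)\ge u^i(b,y)$ for all $y\in Y$, with strict inequality for some $y\in Y$. The next lemma is the only place where the form of the beliefs matters.

**Lemma 3.1.** *Suppose that the path $(x_t)$ contains only finitely many distinct profiles, and that Player $i$ uses a bounded recall or GFP scheme with $TB1$. Then for every sufficiently large $t$ there is a nonempty set $Y_t$ of bid vectors, each played infinitely often by his opponents, such that:*

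*(a) no bid dominates $x_t^i$ on $Y_t$;*

*(b) if Player $i$ switches at $t$, then $u^i(x_t^i,y)>u^i(x_{t-1}^i,y)$ for some $y\in Y_t$.*

*Proof.* Let $Y$ be the set of vectors that occur infinitely often in $(x_s^{-i})$. By finiteness, $x_s^{-i}\in Y$ for all large $s$.

For bounded recall, let $Y_t$ be the support of $p_t^i$, which is contained in $Y$ for large $t$. Then (a) holds because $x_t^i$ is a best response, and (b) follows from $TB1$.

For GFP, let $Y_t=Y$. The advantage of a bid $c$ over a bid $b$ under $p^i_\tau$ is a positive multiple of

$$D_\tau(c,b)=\sum_{s<\tau}w_s\left[u^i(c,x_s^{-i})-u^i(b,x_s^{-i})\right].$$

Suppose that $c$ dominates $b$ on $Y$. Then all but finitely many terms of the series are nonnegative. Since $w_s\ge w_1$, infinitely many of them exceed a fixed positive number. So $D_\tau(c,b)\to\infty$, and Player $i$ bids $b$ only finitely often. For large $t$, however, $x_t^i$ is a bid that he makes infinitely often. This proves (a).

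If he switches from $a$ to $b$ at a large stage $t$, then $D_{t-1}(b,a)\le 0<D_t(b,a)$, by the optimality of $a$ at $t-1$ and by $TB1$. Hence the term with $s=t-1$ is positive, and (b) holds with $y=x_{t-1}^{-i}$. $\square$

## 4. Learning in Auctions: Main Theorem.

**Theorem A.** *Suppose that in $RA(v^1,\dots,v^n)$ each player uses a bounded recall scheme or a GFP scheme, and obeys $TB1$. Then there are an equilibrium $x$ of $A(v^1,\dots,v^n)$ and a stage $T_0$ such that $x_t=x$ for all $t>T_0$.*

Different players may use different kinds of schemes, with different parameters. Theorem A of [5] is the special case in which the players also obey the following rule.

**TB2:** A player with $v^i>1$ always bids at most $v^i-1$.

Propositions 1 and 2 of [5] are the further special cases in which all players use the same kind of scheme.

## 5. Additional Remarks.

**The rule $TB1$:** This rule cannot be dropped for either kind of scheme; see Examples 2 and 3 of [5]. Theorem B of [5] concerns the beliefs of two GFP players in the absence of $TB1$. We do not address whether $TB2$ can be removed from that theorem.

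**The rule $TB2$:** As noted in [5], dropping this rule allows more limits. For example, let $v^1=10$ and $v^2=3$. The profile $(7,6)$ is an equilibrium, so under $TB1$ players who start by repeating it never leave it. Without $TB2$, therefore, the limit price need not be close to the second-highest type.

**Other learning schemes:** The proof below uses only (a), (b), and the fact that every coordinate of a vector in $Y_t$ is a bid made infinitely often by the corresponding player. Suppose that Player $i$ obeys $TB1$ and best responds to a product belief whose $j$-th factor is supported on the last $m^i$ bids of Player $j$. The support of this belief has all three properties for large $t$. So Theorem A also holds when some players use such individual bounded recall schemes, which are mentioned in [5, Section 6]. We make no claim about individual fictitious play with unbounded recall.

## 6. Proof of the Main Theorem.

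Call a player *active* if he switches infinitely often. Call a bid *recurrent* for a player if he makes it infinitely often.

**Claim 1.** *An active player eventually bids only below his type.*

*Proof of Claim 1.* If $a<b$ and $b\ge v^i$, then for every $y$,

$$u^i(b,y)=(v^i-b)\sigma(b,y)\le(v^i-b)\sigma(a,y)\le u^i(a,y).$$

So by $TB1$, after stage $e^i$ Player $i$ never raises his bid to $v^i$ or more. Bids are positive integers, so an active player must raise his bid at some stage after $e^i$. From that stage on, his bid is below $v^i$. $\square$

The bids of the inactive players are eventually constant. Hence the path contains only finitely many distinct profiles, and Lemma 3.1 applies to every player.

**Claim 2.** *At most one player is active.*

*Proof of Claim 2.* Suppose that at least two players are active. Let $k$ be the lowest bid that is recurrent for an active player, let $i$ be such a player, and write $v=v^i$.

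Player $i$ switches to $k$ infinitely often. Choose such a switch at a stage $t$ so large that Lemma 3.1 applies and his previous bid $a$ is recurrent for him. By the choice of $k$ and by Claim 1,

$$k<a<v.$$

Every $y\in Y_t$ contains a recurrent bid of another active player, so $\max y\ge k$. Thus, against a vector in $Y_t$, the bid $k$ either ties or loses.

By (b), some $y^*\in Y_t$ satisfies $u^i(k,y^*)>u^i(a,y^*)\ge0$. Therefore $\max y^*=k$, and

$$\frac{v-k}{2}\ \ge\ u^i(k,y^*)\ >\ u^i(a,y^*)\ =\ v-a\ \ge\ 1.$$

Hence $v-k>2$. It follows that for every $y\in Y_t$ with $\max y=k$, including $y^*$,

$$u^i(k+1,y)=v-k-1>\frac{v-k}{2}\ge u^i(k,y).$$

For every other $y\in Y_t$ we have $u^i(k+1,y)\ge0=u^i(k,y)$. So $k+1$ dominates $k=x_t^i$ on $Y_t$, contradicting (a). $\square$

**Proof of Theorem A.** Let $i$ be any player who has no active opponent. Then $x_t^{-i}$ is eventually equal to a fixed vector $y$, so $Y_t=\{y\}$ for all large $t$. By (a), $x_t^i$ is a best response to $y$ for all large $t$. His consecutive bids then earn the same utility against $y$, and by (b) they are equal. Thus $i$ is not active.

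By Claim 2, an active player would have no active opponent. So no player is active, and $x_t$ is eventually equal to a fixed profile $x$. The preceding paragraph now applies to every player $i$, and shows that $x^i$ is a best response to $x^{-i}$. Hence $x$ is an equilibrium. $\square$
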